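# Private Gradient Descent for Linear Regression: A Short Proof of the Error Bound by Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Brown et al. (2024) showed that differentially private gradient descent, with one fixed clipping threshold, solves Gaussian linear regression from a number of samples nearly linear in the dimension. Their proof follows the random trajectory of the algorithm and verifies that no gradient is ever clipped.

We give a shorter proof that lets clipping happen. A clipped step acts on the error through a weighted covariance matrix, and near the least squares solution at least 99% of the weights equal one. The step therefore contracts, whichever way the privacy noise has pushed the iterate. The argument covers the original hyperparameters as well as a threshold smaller by two logarithmic factors. We also correct a logarithmic factor in the published bound, which is false as printed.

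## 1 Introduction

Regression models are often fit to sensitive records, and differential privacy (Dwork et al., 2006) limits what the fitted coefficients disclose about any one of them. A standard way to obtain this guarantee is private gradient descent (DP-GD), which clips each example's gradient to norm $\gamma$, averages, and adds Gaussian noise proportional to $\gamma$. Its accuracy depends on how small $\gamma$ can be.

For least squares in $p$ dimensions, Brown et al. (2024) proved that $\gamma\approx\sqrt p$ suffices, so that the algorithm is accurate with about $p$ samples. The difficulty is that the iterates depend on the data. Most of their proof shows that, despite this dependence, no iterate aligns with any covariate enough to cause clipping.

In this paper we show that the accuracy theorem does not need this fact. An iterate close to the solution, however it was produced, can align with only a small fraction of the covariates. The remaining examples make enough progress by themselves.

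### 1.1 Our Results

We use the data model of Brown et al.

**Definition 1.1 (Generative Setting).** The data are $n$ independent pairs $(\mathbf x_i,y_i)$ with $y_i=\mathbf x_i^\top\theta^*+\xi_i$. Here $\mathbf x_i\sim\mathcal N(0,\mathbb I_p)$ and $\xi_i\sim\mathcal N(0,\sigma^2)$ are independent, $\|\theta^*\|\le1$, and $\sigma>0$.

**Theorem 1.2 (Informal).** *In the generative setting, let $n=\tilde\Omega(p)$ and $\sigma=\tilde\Omega(1)$. For every $\rho>0$ there are $\gamma=\tilde\Theta(\sigma\sqrt p)$ and $T=\tilde O(1)$ such that $T$ steps of DP-GD, calibrated to $\rho$-zero-concentrated differential privacy ($\rho$-zCDP), achieve with high probability*
$$\|\theta_T-\theta^*\|\le\tilde O\left(\sqrt{\frac{\sigma^2p}{n}}+\frac{\sigma p}{\sqrt\rho\,n}\right).$$

The precise result is Theorem 2.6, our version of their Main Accuracy Claim (their Theorem 2.7). Section 2.5 compares the two statements, and Appendix C shows that the changes we make are necessary.

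### 1.2 Techniques

Let $\hat\theta$ be the ordinary least squares (OLS) solution and let $F$ be one clipped step without noise. Clipping truncates each scalar residual, and truncation is monotone and 1-Lipschitz. So if nothing is clipped at the single point $\hat\theta$, then for every $\theta$
$$F(\theta)-\hat\theta=\Big(\mathbb I-\frac\eta n\sum_i w_i\mathbf x_i\mathbf x_i^\top\Big)(\theta-\hat\theta),\qquad w_i\in[0,1],$$
where $w_i=1$ for each example that is not clipped at $\theta$.

By Cauchy–Schwarz and Markov's inequality, the fraction of clipped examples is $O(\sqrt p\,\|\theta-\hat\theta\|/\gamma)$. This explains the scale $\gamma\approx\sqrt p$. Any 99% of a Gaussian sample is well conditioned, so $F$ contracts toward $\hat\theta$ on a ball of radius about $\gamma/\sqrt p$. The privacy noise then enters only through its norm and the triangle inequality.

This argument replaces the following parts of the original proof:

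- the formula for the law of the iterates and the coupling with an unclipped run;
- the five-part No-Clipping Condition, including its two families of time-indexed inequalities;
- the induction that splits each residual into four terms;
- the spherical-symmetry lemma and the tail bound on the sphere.

The accuracy proof imports only the textbook tail bounds for the norm of a Gaussian vector and the singular values of a Gaussian matrix. The original uses versions of both.

### 1.3 Limitations and Future Work

We do not prove that the run is free of clipping, so our argument does not give the Gaussian law of the iterates on which the confidence intervals of Brown et al. rest. Like their theorem, ours concerns well-conditioned covariates. We have not optimized the constants. It would be interesting to find an equally short argument for thresholds so small that clipping occurs at $\hat\theta$ itself.

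### 1.4 Related Work

**Private Linear Regression.** Varshney et al. (2022) and Liu et al. (2023) obtained nearly linear sample complexity with adaptive clipping. The analysis of Liu et al. is the closest to ours in spirit: it tolerates a few clipped points and handles dependence through resilience, a property of all large subsets of the data. Their algorithm clips covariates and residuals separately and privately re-estimates a threshold in each round. Bombari et al. (2025) obtain optimal rates in the proportional regime for a one-pass algorithm, by comparison with a system of differential equations. For the theorem studied here, the only earlier proof we know is that of Brown et al.

**Clipping and the Huber Loss.** The ingredients of our argument are known. Song et al. (2021) identified clipped descent on a generalized linear model with descent on a Huberized convex loss. Asi et al. (2024) and Bombari et al. (2025) exploit the fact that such clipped steps do not expand distances. Our contraction lemma is a form of the local strong convexity of the Huber loss (Sun et al., 2020), which d'Orsi et al. (2021) derive using a union bound over large subsets. The subset condition is the subset strong convexity of Bhatia et al. (2015). Avella-Medina et al. (2023) and Chang et al. (2026) analyze noisy descent on Huber-type objectives by comparing it with the nonprivate minimizer.

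Our contribution is the observation that these ideas, applied at $\hat\theta$, make the trajectory analysis of Brown et al. unnecessary.

## 2 Private Gradient Descent for Regression

**Notation.** The matrix $\mathbf X$ has rows $\mathbf x_i^\top$. Write $\Sigma=\frac1n\mathbf X^\top\mathbf X$ and $\hat\theta=(\mathbf X^\top\mathbf X)^{-1}\mathbf X^\top\mathbf y$. The gradient of example $i$ is $\mathbf g_i(\theta)=\mathbf x_i(\mathbf x_i^\top\theta-y_i)$, so $\sum_i\mathbf g_i(\hat\theta)=0$. Let $\mathtt{CLIP}_\gamma(\mathbf g)=\mathbf g\cdot\min\{1,\gamma/\|\mathbf g\|\}$.

### 2.1 Algorithm

As in the original theorem, the step size is $\eta=\frac14$ and the initial point is the origin. Define
$$F(\theta)=\theta-\frac1{4n}\sum_{i=1}^n\mathtt{CLIP}_\gamma(\mathbf g_i(\theta)).$$

> **Algorithm 1 (DP-GD).** Given $\gamma,\lambda>0$ and $T\in\mathbb N$, start from $\theta_0=0$. For $t=1,\dots,T$, draw a fresh $\mathbf z_t\sim\mathcal N(0,\lambda^2\mathbb I)$ and set $\theta_t=F(\theta_{t-1})+\frac14\mathbf z_t$.

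**Fact 2.1.** *With $\lambda^2=2T\gamma^2/(\rho n^2)$, Algorithm 1 is $\rho$-zCDP.*

Indeed, it composes $T$ Gaussian mechanisms of sensitivity $2\gamma/n$, each of which is $(\rho/T)$-zCDP (Bun and Steinke, 2016).

### 2.2 Conditions that Ensure Contraction

We need two properties of the data. Neither refers to time, to the privacy noise, or to $\theta^*$.

**Condition 2.2.**

(i) Every $S\subseteq[n]$ with $|S|\ge0.99n$ satisfies $\frac14\mathbb I\preceq\frac1n\sum_{i\in S}\mathbf x_i\mathbf x_i^\top\preceq4\mathbb I$.

(ii) Every $i\in[n]$ satisfies $\|\mathbf g_i(\hat\theta)\|\le\gamma/2$.

From now on, let
$$r=\frac{\gamma}{800\sqrt p}.$$

**Lemma 2.3 (Contraction).** *Under Condition 2.2, every $\theta$ satisfies $\|F(\theta)-\hat\theta\|\le\|\theta-\hat\theta\|$. If $\|\theta-\hat\theta\|\le r$, then $\|F(\theta)-\hat\theta\|\le\frac{15}{16}\|\theta-\hat\theta\|$.*

The proofs for this section are in Appendix B.

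### 2.3 Convergence, With Clipping

Lemma 2.3 reduces the analysis to a scalar recursion for $d_t=\|\theta_t-\hat\theta\|$. The noise vectors in the next lemma may even be adversarial.

**Lemma 2.4.** *Assume Condition 2.2 and $\|\mathbf z_t\|\le\zeta$ for all $t\in[T]$. Then $d_T\le d_0+T\zeta/4$. If $d_0\le r$, then also*
$$d_T\le e^{-T/16}r+4\zeta+T\zeta\min\{1,\zeta/r\}.\tag{1}$$

### 2.4 Analyzing Algorithm 1

All of the probability is contained in one lemma.

**Lemma 2.5.** *In the generative setting, let $\beta\in(0,1)$, $n\ge200(p+\ln\frac1\beta)$ and $\gamma\ge12\sigma\sqrt p\ln\frac{5n}\beta$. With probability at least $1-\beta$, Condition 2.2 holds and*
$$\|\hat\theta-\theta^*\|\le\sigma\sqrt{\frac{12(p+\ln\frac5\beta)}{n}}\le\sigma,\qquad\max_{t\in[T]}\|\mathbf z_t\|\le\lambda\sqrt{6p\ln\tfrac{5T}\beta}.$$

Substituting these bounds into Lemma 2.4 gives the theorem.

**Theorem 2.6 (Main Accuracy Claim).** *Fix an absolute constant $c\ge2000$. In the generative setting, let $\rho>0$, $\beta\in(0,1)$ and $n\ge200(p+\ln\frac1\beta)$. For any $L\ge\ln\frac n\beta$, run Algorithm 1 with*
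$$T=c\ln\frac{n\rho}p\ge1\ \text{ (rounded up)},\qquad\lambda^2=\frac{2T\gamma^2}{\rho n^2},\qquad\gamma=c\,\sigma\sqrt p\,L.$$
*With probability at least $1-\beta$,*
$$\|\theta_T-\hat\theta\|\le c'\,L\,\ln\Big(\frac{n\rho}{\beta p}\Big)\cdot\frac{\sigma p}{\sqrt\rho\,n}.$$
*The constant $c'$ is absolute when $\sigma\ge1/L$ and $\rho\ge(p/n)^{0.99}$. In all other cases it depends only on $\sigma$ and $\rho$.*

### 2.5 Comparison with the Original Statement

The choice $L=\ln^3(nT/\beta)$ gives exactly the hyperparameters of Brown et al. The choice $L=\ln(n/\beta)$ saves two logarithmic factors.

**Sample Size.** They assume $n\ge c(p+\sqrt p\ln^4(\rho/\beta))$, which implies our hypothesis. Indeed, $T\ge1$ forces $1/\rho<n$. Since $x\le1+x^4$ for all real $x$, and $n\ge c\ge2000$,
$$p+\ln\tfrac1\beta\le p+1+\ln^4\tfrac\rho\beta+\ln n\le\tfrac{2n}c+\tfrac n{250}\le\tfrac n{200}.$$
Their no-clipping lemma in fact requires $\sqrt\rho\,n\gtrsim p\sqrt T\ln^{3.5}(nT/\beta)$, which is more than their theorem assumes. We have no such requirement.

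**Logarithms.** With their threshold, our logarithmic factor is $\ln^3(nT/\beta)\ln(n\rho/\beta p)$, while they print $\ln^4(n\rho/\beta p)$. We recover the printed factor whenever $\ln(nT/\beta)=O(\ln(n\rho/\beta p))$, for example when $\beta\le1/n$. In general the printed bound is false, because the last noise vector alone carries the factor $\ln^3(nT/\beta)$. That factor is still present in the last display of their proof.

**The Constant.** They fix $\sigma$ and $\rho$ and assert the bound for some constant $c'$. We prove it for every $\sigma$ and $\rho$, and give a range on which $c'$ is absolute. No single $c'$ works for all $\sigma$, or for all $\rho$.

Appendix C gives the three counterexamples.

## Appendix A: Preliminaries

**Claim A.1 (Laurent and Massart, 2000, Lemma 1).** *Let $\mathbf g\sim\mathcal N(0,\mathbb I_k)$ and $u\ge1$. With probability at least $1-e^{-u}$,*
$$\|\mathbf g\|^2\le k+2\sqrt{ku}+2u\le3(k+u)\le6ku.$$

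**Claim A.2 (Davidson and Szarek, 2001, Theorem II.13).** *Let $\mathbf G$ be an $m\times p$ matrix of independent standard Gaussians, with $m\ge p$, and let $a>0$. Its extreme singular values satisfy each of*
$$s_{\min}(\mathbf G)\ge\sqrt m-\sqrt p-a,\qquad s_{\max}(\mathbf G)\le\sqrt m+\sqrt p+a$$
*with probability at least $1-e^{-a^2/2}$.*

## Appendix B: Deferred Proofs

### B.1 Contraction and Convergence

**Proof of Lemma 2.3.** Let $\mathbf v=\theta-\hat\theta$. We have $\mathtt{CLIP}_\gamma(\mathbf g_i(\theta))=\mathbf x_i\,\psi_i(\mathbf x_i^\top\theta-y_i)$, where $\psi_i$ truncates its argument to $[-\gamma/\|\mathbf x_i\|,\gamma/\|\mathbf x_i\|]$. Since $\psi_i$ is nondecreasing and 1-Lipschitz,
$$\mathtt{CLIP}_\gamma(\mathbf g_i(\theta))-\mathtt{CLIP}_\gamma(\mathbf g_i(\hat\theta))=w_i\,\mathbf x_i\mathbf x_i^\top\mathbf v\quad\text{for some }w_i\in[0,1],$$
and we take $w_i=1$ if neither gradient is clipped. By (ii), the gradients at $\hat\theta$ are not clipped, and they sum to zero. Hence
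$$F(\theta)-\hat\theta=\big(\mathbb I-\tfrac14\mathbf H\big)\mathbf v,\qquad\mathbf H=\frac1n\sum_iw_i\,\mathbf x_i\mathbf x_i^\top.\tag{2}$$
By (i), $0\preceq\mathbf H\preceq\Sigma\preceq4\mathbb I$, which proves the first claim.

Now let $\|\mathbf v\|\le r$. By Cauchy–Schwarz,
$$\frac1n\sum_i\|\mathbf g_i(\theta)-\mathbf g_i(\hat\theta)\|=\frac1n\sum_i\|\mathbf x_i\|\,|\mathbf x_i^\top\mathbf v|\le\sqrt{\operatorname{tr}\Sigma}\,\sqrt{\mathbf v^\top\Sigma\mathbf v}\le4\sqrt p\,r=\frac\gamma{200}.$$
So at most $n/100$ of the summands exceed $\gamma/2$. By (ii), every other index has $\|\mathbf g_i(\theta)\|\le\gamma$, and thus $w_i=1$. Then (i) gives $\mathbf H\succeq\frac14\mathbb I$, so the eigenvalues of $\mathbb I-\frac14\mathbf H$ lie in $[0,\frac{15}{16}]$. ∎

**Proof of Lemma 2.4.** Lemma 2.3 gives $d_t\le d_{t-1}+\zeta/4$, which proves the first claim. Now assume $d_0\le r$.

If $4\zeta>r$, the first claim already implies (1), since $d_0<4\zeta$ and $\frac14\le\min\{1,\zeta/r\}$.

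If $4\zeta\le r$, then by induction $d_t\le\frac{15}{16}d_{t-1}+\frac\zeta4\le r$ for all $t$. Summing the geometric series gives $d_T\le(\frac{15}{16})^Tr+4\zeta$. ∎

### B.2 Gaussian Data and Accuracy

**Proof of Lemma 2.5.** *Part (i).* It suffices to prove the upper bound for $S=[n]$ and the lower bound for sets of size $\lceil0.99n\rceil$. The number of such sets is $\binom n{\lfloor n/100\rfloor}\le(100e)^{n/100}\le e^{0.06n}$. Apply Claim A.2 with $a=0.4\sqrt n$, noting that $\sqrt p\le0.08\sqrt n$. It gives $s_{\max}(\mathbf X)\le2\sqrt n$, and each of the row submatrices has smallest singular value at least $(0.99-0.08-0.4)\sqrt n\ge\frac12\sqrt n$. The total failure probability is at most
$$(e^{0.06n}+1)\,e^{-0.08n}\le2e^{-0.02n}\le2e^{-4}\beta^4\le\beta/5.$$

*The remaining bounds.* Let $\mathbf P$ be the orthogonal projection onto the column space of $\mathbf X$, which almost surely has dimension $p$. Then
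$$\mathbf y-\mathbf X\hat\theta=(\mathbb I-\mathbf P)\xi,\qquad\mathbf X(\hat\theta-\theta^*)=\mathbf P\xi.$$
Given $\mathbf X$, each coordinate of the first vector is a centered Gaussian of variance at most $\sigma^2$. The second vector is $\sigma$ times a standard Gaussian on a $p$-dimensional subspace. By Claim A.1 and union bounds, each of the following four statements fails with probability at most $\beta/5$:
$$\max_i\|\mathbf x_i\|^2\le6p\ln\tfrac{5n}\beta,\qquad\max_i|y_i-\mathbf x_i^\top\hat\theta|^2\le6\sigma^2\ln\tfrac{5n}\beta,$$
$$\|\mathbf X(\hat\theta-\theta^*)\|^2\le3\sigma^2\big(p+\ln\tfrac5\beta\big),\qquad\max_t\|\mathbf z_t\|^2\le6\lambda^2p\ln\tfrac{5T}\beta.$$
The first two give $\|\mathbf g_i(\hat\theta)\|\le6\sigma\sqrt p\ln\frac{5n}\beta\le\gamma/2$, which is part (ii). The third, together with $s_{\min}(\mathbf X)\ge\frac12\sqrt n$, gives the bound on $\|\hat\theta-\theta^*\|$. The fourth is the bound on the noise. ∎

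**Proof of Theorem 2.6.** Lemma 2.5 applies because $\ln\frac{5n}\beta\le2L$. We work on its event and write
$$\alpha=\frac p{\sqrt\rho\,n},\qquad\tau=\ln\frac{n\rho}p,\qquad\Lambda=\ln\frac{n\rho}{\beta p},\qquad\ell=\ln\frac{5T}\beta.$$
Since $r=c\sigma L/800$, our goal is $d_T=O(r\alpha\Lambda)$. Lemma 2.5 gives $d_0=\|\hat\theta\|\le1+\sigma$ and allows us to take
$$\zeta=\lambda\sqrt{6p\ell}=800\,r\alpha\sqrt{12\,T\ell}.\tag{3}$$
From $1\le c\tau\le T\le2c\tau$ and $\ell\le2T+\ln\frac1\beta$, each of $1$, $T$ and $\ell$ is $O(\Lambda)$. Also $\alpha^{-2}=e^\tau n/p\ge e^\tau$, so $\alpha T^2\le4c^2\tau^2e^{-\tau/2}=O(1)$.

Suppose that $\sigma\ge1/L$ and $\rho\ge(p/n)^{0.99}$. The first assumption gives $d_0\le2\sigma L\le r$. The second gives $n/p\le e^{100\tau}$, so $\alpha^{-2}\le e^{101\tau}$ and $e^{-T/16}\le e^{-125\tau}\le\alpha$. By (1) and (3),
$$d_T\le r\alpha+4\zeta+\frac{T\zeta^2}r=O\Big(r\alpha\big(1+\sqrt{T\ell}+\alpha T^2\ell\big)\Big)=O(r\alpha\Lambda).$$

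If either assumption fails, then $n/p\le\max\{e^{1/\sigma},\rho^{-2}\}$. So $T$ and $1/\alpha$ are bounded in terms of $\sigma$ and $\rho$, and so is $1/(r\alpha\Lambda)\le c/(\sigma\alpha)$. The first claim of Lemma 2.4 then gives $d_T\le1+\sigma+T\zeta/4=O_{\sigma,\rho}(r\alpha\Lambda)$. ∎

**Proof of Theorem 1.2.** Keep the formulas above for $\gamma$, $\lambda$, $\alpha$ and $\ell$, and take $L=\max\{\ln\frac n\beta,\frac1\sigma\}$ and $T=\lceil16\ln(2+1/\alpha)\rceil$. On the event of Lemma 2.5 we have $d_0\le r$. For every $\rho>0$, (1) and (3) give $d_T\le r\alpha+(4+T)\zeta=\tilde O(\sigma\alpha)$. Add the bound on $\|\hat\theta-\theta^*\|$ from Lemma 2.5. ∎

## Appendix C: Why the Statement Must Be Adjusted

These examples support Section 2.5 and play no part in the proofs above. Each uses the original hyperparameters, with $L=\ln^3(nT/\beta)$, any fixed $c>0$, $\beta=\frac14$ and $\|\theta^*\|=1$. The integer $K$ is fixed and large in terms of $c$.

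**The printed logarithm is too small.** Let $\sigma=\rho=1$, $n=Kp$ and $p\to\infty$. Both $T$ and the printed bound remain constant. Write $\theta_T-\hat\theta=\mathbf a+\frac14\mathbf z_T$, where $\mathbf a$ is independent of $\mathbf z_T$. With probability at least $\frac12$ we have $\mathbf a^\top\mathbf z_T\ge0$, and then $d_T\ge\frac14\|\mathbf z_T\|$. With probability $1-o(1)$,
$$\|\mathbf z_T\|\ge\frac{\lambda\sqrt p}2=\frac{c\sqrt{2T}}{2K}\ln^3\frac{nT}\beta\longrightarrow\infty.$$
So the printed bound fails with probability at least $\frac12-o(1)>\beta$.

**The constant is not uniform in $\sigma$.** Fix the other parameters and let $\sigma\to0$. Then $\gamma,\lambda\to0$, so $\theta_T\to0$ and $\hat\theta\to\theta^*$ in probability. The error tends to $1$, while the bound with a fixed $c'$ tends to $0$.

**The constant is not uniform in $\rho$.** Fix $p$, let $\sigma=1$ and $\rho=Kp/n$, and let $n\to\infty$. Then $T$ is constant, $\lambda\to0$, and the bound with a fixed $c'$ tends to $0$. With probability $1-o(1)$, we have $\Sigma\preceq2\mathbb I$ and Condition 2.2 holds (apply Lemma 2.5 with failure probability $1/n$). Identity (2) then gives $d_t\ge\frac12d_{t-1}-\frac14\|\mathbf z_t\|$. Since $d_0\to1$ in probability, $d_T\ge2^{-T-1}$ with probability $1-o(1)$.
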